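\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,algorithm,algorithmic}
\usepackage[top=2.3cm,bottom=2.5cm,left=2.1cm,right=2.1cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ha}{\mathcal{H}_\alpha}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tight Rates for $T$ Steps of Differentially Private SGD\\ with Low Noise and Arbitrary Randomizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
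\maketitle

\begin{abstract}
Wang, Lei, Ying and Zhou studied differentially private SGD for pointwise and pairwise convex losses under a low-noise condition. For smooth losses they stated an excess risk of order $\sqrt{d\log(1/\delta)}/(n\epsilon)$ after $O(n)$ single-sample steps. We determine how far such guarantees can go when the noise mechanism and the update rule are both arbitrary. For $\alpha$-H\"older smooth losses and $T$ separately privatized minibatches of size $b\le\sqrt d$, the minimax risk is, up to logarithmic factors and truncation at one,
\[
\frac{\sqrt d}{n\epsilon}+\frac1b\min\Big\{\sqrt{\frac dT},\ \Big(\frac dT\Big)^{\frac{1+\alpha}2},\ \frac{d^{2-\alpha}}T\Big\}.
\]
We prove this for every $T$ in pairwise learning, and for up to logarithmically many passes in pointwise learning. In particular, $O(n)$ single-sample steps cannot beat $d/n$ even for smooth losses, and with Gaussian gradient noise they cannot beat $\sqrt{d/n}$. The matching algorithm uses one gradient per sampled loss. After about $d^3$ steps its optimization error decays as $1/T$, even without smoothness.
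\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is usually made private one step at a time. A few examples are sampled, a randomized summary of their gradients is released, and the model is updated from that summary. Given enough steps, this scheme (DP-SGD) attains the optimal excess risk $O\big(\frac1{\sqrt n}+\frac1{n\epsilon}\sqrt{d\log(1/\delta)}\big)$ for convex Lipschitz losses, with $n$ examples in dimension $d$ under $(\epsilon,\delta)$-differential privacy \cite{BFGT,BST}.

Wang, Lei, Ying and Zhou \cite{WLYZ} studied DP-SGD under a \emph{low-noise} condition, meaning that some model has zero population risk. They treat pointwise and pairwise losses, with batch size one and Gaussian noise. Their bounds are $O\big(\frac1{n\epsilon}\sqrt{d\log(1/\delta)}\big)$ after $T\asymp n$ steps for smooth losses, and the same plus $n^{-(1+\alpha)/2}$ after $T\asymp n^{2/(1+\alpha)}$ steps for $\alpha$-H\"older smooth losses. Their privacy theorems require a minimum noise variance, which restricts the range of $\epsilon$ in which these step counts apply (Remark~\ref{rem:source}). Gaussian noise is also only one of many ways to privatize a step. This leaves the following question: what is the smallest risk that $T$ private steps can reach under low noise, whatever the noise and the update rule?

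We show that for batch size $b\le\sqrt d$ the answer is, up to logarithmic factors,
\begin{equation}\label{eq:rate}
r_\alpha=\min\Big\{1,\ \frac{\sqrt d}{n\epsilon}+\frac{\Psi_\alpha(T)}b\Big\},\qquad
\Psi_\alpha(T)=\min\Big\{\sqrt{\frac dT},\ \Big(\frac dT\Big)^{\frac{1+\alpha}2},\ \frac{d^{2-\alpha}}T\Big\}.
\end{equation}
The three branches of $\Psi_\alpha$ apply for $T\le d$, for $d\le T\le d^3$ and for $T\ge d^3$. Our contributions are as follows.

\begin{itemize}[itemsep=1ex,leftmargin=6mm]
\item We prove the lower bound $\wt\Omega(r_\alpha)$, even for methods that see the whole of each sampled loss function. It holds for every $T$ in pairwise learning. In pointwise learning it holds for up to logarithmically many passes, and for any number of passes if $b=1$ and either $\alpha=1$ or $T\le d^2$. Hence the linear gradient complexity stated in \cite{WLYZ} cannot hold uniformly in $d$ and $\epsilon$, however the steps are privatized.

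\item We give one algorithm that attains $\wt O(r_\alpha)$ in both settings, for every $T$ and without knowing $\alpha$. It usually stays silent when the sampled losses are already small, hides its messages among rare dummy messages, and learns a preconditioner from them. In contrast, Gaussian gradient perturbation never improves on $\frac1b\sqrt{d/T}$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Bounds for $T$ separately privatized steps, with logarithmic factors omitted. The entries marked $\dagger$ also require $T\gtrsim(n\epsilon)^2/\log(1/\delta)$.}\label{tab}
\medskip
\begin{tabular}{c|cccc}
\toprule
Work & Randomizer & Low noise & Range & Risk\\
\midrule
\cite{WLYZ} & Gaussian & yes & $b=1$, $\alpha=1$, $T\asymp n$ & $\le\frac{\sqrt d}{n\epsilon}$ $^\dagger$\\[3pt]
\cite{WLYZ} & Gaussian & yes & $b=1$, $T\asymp n^{2/(1+\alpha)}$ & $\le n^{-\frac{1+\alpha}2}+\frac{\sqrt d}{n\epsilon}$ $^\dagger$\\[3pt]
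\cite{ACMT} & locally $1$-DP & no & $b=1$ & $\ge\sqrt{d/T}$\\[3pt]
\cite{MN} & zCDP & yes & $\alpha=0$, at most $d$ distinct queries & $\ge\frac1b\sqrt{d/T}$\\
\midrule
Theorem~\ref{thm:gauss} & Gaussian & yes & all $\alpha$, $T$ & $\ge\min\{1,\frac1b\sqrt{d/T}\}$\\[3pt]
Theorem~\ref{thm:point} & zCDP & yes & pointwise, all $\alpha$, $bT\lesssim n$ & $\ge r_\alpha$\\[3pt]
Theorem~\ref{thm:pair} & zCDP & yes & pairwise, all $\alpha$, $T$ & $\ge r_\alpha$\\[3pt]
Theorem~\ref{thm:utility} & Algorithm~\ref{alg} & yes & both settings, all $\alpha$, $T$ & $\le r_\alpha$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Without privacy, low noise gives the rate $1/T$ for smooth losses \cite{SST}. The regret bound of \cite{Sakaue} gives $\sqrt d/T$ without smoothness. Under privacy, \cite{ACCD} proved low-noise lower bounds of order $d/(n\epsilon)$ for pure DP and $1/(n\epsilon)$ for approximate DP, and \cite{AFKT} gave online algorithms. These works do not bound the number of private steps from below.

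For the number of steps, \cite{ACMT} proved the lower bound $\sqrt{d/T}$ for locally private stochastic gradients, without the low-noise condition; see also \cite{DR19}. The closest work to ours is that of Menart and Nikolov \cite{MN}, from whom we take the requirement that each minibatch pass through a zCDP randomizer. For non-smooth losses they show that risk $\Delta$ needs $\Omega\big(\min\{d/(b\Delta^2),d/\log(1/\Delta)\}\big)$ gradients. The second term can be dropped for methods that make at most about $d$ distinct queries. Their optimizer chooses the batches and their randomizer sees first-order information, whereas our batches are uniform and our randomizer sees whole losses. In our model their first term persists up to $d^3$ steps and fails beyond that point, and we also determine the effect of smoothness. Table~\ref{tab} compares these results. Methods that carry secret state between steps, such as phased SGD \cite{FKT} and correlated-noise methods \cite{Kairouz}, lie outside our model.

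Several of our tools come from earlier work. The term $\sqrt d/(n\epsilon)$ follows from the usual fingerprinting argument \cite{BUV,DSSUV}, and the passage to population risk uses the fact that privacy implies generalization \cite{BST,DFH}. Our contribution is the dependence on $T$ and $b$. The lower bound builds on the Fisher information method \cite{BHO,GL}, and its use of hypercontractivity resembles the subspace sampling argument of \cite{KR}. The cost of an unknown covariance for centrally private mean estimation is studied in \cite{GLSUZ}. The algorithm combines a privacy blanket \cite{BBGN} with rank-one rescaling as in \cite{DV,HAK}.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:setting} defines the problems and the class of methods. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} lists what remains open.

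\section{Learning Setting and Preliminaries}\label{sec:setting}

Throughout, $n,T\ge2$, $1\le b\le\sqrt d$, $\alpha\in[0,1]$, $\epsilon\in(0,1]$ and $0<\delta\le10^{-5}/(nT)$. We put
\[
\Lambda=\lceil C_0\log(dnT/\delta)\rceil,
\]
where $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. The symbols $\wt O,\wt\Omega,\wt\Theta$ hide fixed powers of $\Lambda$, which we have not optimized. The Euclidean norm is $\|\cdot\|$, and $\|x\|_H^2=x^\top Hx$.

\subsection{Pointwise and Pairwise Learning}

Let $\W$ be the unit ball of $\R^d$. Let $\Ha$ be the set of convex $1$-Lipschitz functions $h:\R^d\to[0,\infty)$ whose subgradients satisfy $\|\partial h(w)-\partial h(w')\|\le\|w-w'\|^\alpha$. The case $\alpha=1$ is the smooth case, and $\alpha=0$ includes the hinge loss.

The dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $\rho$. In pointwise learning the losses are $f(\cdot;z)\in\Ha$, and $S$ has $N=n$ \emph{sample losses} $f(\cdot;z_i)$. In pairwise learning they are $f(\cdot;z,z')\in\Ha$, and $S$ has $N=n(n-1)$ sample losses $f(\cdot;z_i,z_j)$, $i\ne j$. In both cases $F_S$ is the average of the sample losses and $F=\E F_S$ is the population risk. We call $\rho$ \emph{low-noise} if $F(w^*)=0$ for some $w^*\in\W$. All data and message spaces are standard Borel.

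\subsection{Differential Privacy and Stepwise Private Methods}

\begin{definition}[\cite{DMNS,BS}]
A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two inputs that differ in one entry satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is $\Lambda$-zCDP if their R\'enyi divergences satisfy $D_a(P\|P')\le a\Lambda$ for all $a>1$.
\end{definition}

\begin{lemma}[\cite{DR14,BS}]\label{lem:dp}
(a) Let $\epsilon'\in(0,1)$. Adding $\N(0,\sigma^2I)$ noise to a statistic of sensitivity $\Delta$ is $(\epsilon',\delta')$-DP if $\sigma>\Delta\sqrt{2\log(1.25/\delta')}/\epsilon'$.

(b) For a $\Lambda$-zCDP mechanism and inputs that differ in $j$ entries, $D_a(P\|P')\le aj^2\Lambda$ and $\KL(P\|P')\le j^2\Lambda$.
\end{lemma}

\begin{definition}\label{def:method}
A \emph{$(T,b)$-method} runs for $T$ steps. At step $t$ it chooses a randomizer $R_t$ from the earlier messages, draws $b$ sample losses independently and uniformly, and applies $R_t$ to these functions to obtain a message $o_t$. Its output $\wh w\in\W$ is a function of $O=(o_1,\dots,o_T)$. Internal randomness can be appended to the messages. The method is \emph{private} if
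\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\wh w$ is $(\epsilon,\delta)$-DP as a function of $S$, and
\item every $R_t$ is $\Lambda$-zCDP as a function of its $b$ losses.
\end{enumerate}
\end{definition}

Both algorithms of \cite{WLYZ} are private $(T,1)$-methods under the hypotheses of their privacy theorems. Condition (ii) allows a logarithmic privacy parameter, so it leaves room for amplification by sampling. For $b=1$ our lower bounds also hold if (ii) is replaced by
\begin{enumerate}
\item[(ii$'$)] for each fixed past, the message $o_t$ is $(1,\delta)$-DP as a function of $S$.
\end{enumerate}

\subsection{Target of the Analysis}

We study the minimax low-noise risk
\[
\mathfrak R=\sup_f\ \inf_{\A}\ \sup_\rho\ \E\,F(\A(S)).
\]
Here $f$ ranges over families of losses in $\Ha$, $\A$ over private $(T,b)$-methods, and $\rho$ over low-noise distributions. We write $\mathfrak R_{\rm point}$ and $\mathfrak R_{\rm pair}$ for the two settings.

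\section{Main Results}\label{sec:main}

We first state the lower bounds and then the algorithm that attains them.

\subsection{Lower Bounds for Pointwise and Pairwise Learning}

We start with an elementary example, which shows that Gaussian gradient perturbation gains nothing from low noise.

\begin{theorem}[Gaussian noise]\label{thm:gauss}
Suppose that $o_t$ is the sum of the $b$ sampled gradients at a point $w_t\in\W$ chosen from the past, plus $\N(0,\sigma^2I_d)$ noise. In both settings and for every $\alpha$, some low-noise problem has
\[
\E F(\wh w)\ge\frac1{22}\min\Big\{1,\frac\sigma b\sqrt{\frac dT}\Big\}.
\]
\end{theorem}

\begin{remark}\label{rem:source}
For Lipschitz constant one, the privacy theorems of \cite{WLYZ} assume $\sigma^2\ge2.68$. When their parameter $\beta$ is a constant, their algorithms use $\sigma^2\asymp T\log(1/\delta)/(n\epsilon)^2$. For $T\asymp n$, their privacy and utility theorems therefore apply together only if $\epsilon\lesssim\sqrt{\log(1/\delta)/n}$. Theorem~\ref{thm:gauss} shows that no choice of $\beta$ or of step sizes avoids this, since the worst-case risk is $\Omega(\min\{1,\sqrt{d/n}\})$.
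\end{remark}

The next two theorems allow arbitrary randomizers.

\begin{theorem}[Lower bound for pointwise learning]\label{thm:point}
Let $d\ge\Lambda$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $bT\le\Lambda n$, then $\mathfrak R_{\rm point}=\wt\Omega(r_\alpha)$.
\item If $b=1$, the same bound holds for every $T$ with $d^{2-\alpha}$ replaced by $d^{(3-\alpha)/2}$ in \eqref{eq:rate}. In particular, $\mathfrak R_{\rm point}=\wt\Omega(r_\alpha)$ if $\alpha=1$ or $T\le d^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound for pairwise learning]\label{thm:pair}
Let $d\ge\Lambda$. Then $\mathfrak R_{\rm pair}=\wt\Omega(r_\alpha)$ for every $T$.
\end{theorem}

\begin{remark}
Take $b=1$, $\alpha=1$, $T\asymp n$ and $d\le n$, as in the linear-time results of \cite{WLYZ}. The risk is then $\wt\Omega(d/n)$. For constant $\epsilon$ this exceeds the rate stated there by a factor $\wt\Omega(\sqrt d)$. For smooth losses and $T\ge d$, the bound $d/(bT)$ depends only on the total number of gradients, so larger batches do not help in this range.
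\end{remark}

\subsection{A Matching Algorithm}

For a loss $h$ with subgradient $g\ne0$ at $w$, call $s=h(w)/\|g\|$ its \emph{depth} at $w$. Under low noise, $w^*$ lies in a halfspace at distance $s$ from $w$. Put
\[
J=\lceil\log_2(16d\Lambda)\rceil,\qquad s_k=2^{-k}\quad(0\le k\le J).
\]
A loss with $g=0$ or $s<1/n$ has no level. Otherwise its \emph{level} is the least $k<J$ with $s\ge s_k$, or $J$ if there is none. The remaining parameters are
\[
\sigma=\Lambda^2,\quad \eta=\frac1{4\sigma^4d},\quad \theta=\frac{\eta s_J}4,\quad
q_k=\min\Big\{\frac12,\frac d{Ts_k^2}\Big\},\quad
\pi_k=\min\Big\{1,\frac{n\epsilon}{24b\Lambda}\sqrt{\frac{q_k}T}\Big\}.
\]
In Algorithm~\ref{alg}, $G_0,G_1,G_2$ are fresh independent standard Gaussians in $\R$, in $\R^d$, and in the symmetric matrices with the Frobenius inner product. The message of a step consists of $k$, the coin, and either the released triple or the symbol ``silent''.

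\begin{algorithm}[t]
\caption{DP-SGD with silent steps and rescaling}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Set:} $w_1=0$, $U=I_d$, $\mathrm{cost}=0$.
\FOR{$t=1$ to $T$}
\STATE Put $H=I+U$ and $w_{t+1}=w_t$. Draw $k$ uniformly from $\{0,\dots,J\}$ and toss a fair coin.
\STATE Draw $b$ sample losses and keep each independently with probability $\pi_k$. Let $g_1,\dots,g_m$ be the subgradients at $w_t$ of the kept losses that have level $k$.
\STATE Decide to speak with probability $1/2$ if $m\ge1$, and with probability $q_k$ if $m=0$.
\IF{speaking}
\STATE Release $\displaystyle\ \wt m=m+\sigma G_0,\quad v=\sum_{i=1}^m\frac{H^{-1/2}g_i}{\|g_i\|_{H^{-1}}}+\sigma G_1,\quad V=\sum_{i=1}^m\frac{U^{-1/2}g_ig_i^\top U^{-1/2}}{\|g_i\|^2_{U^{-1}}}+\sigma G_2.$
\IF{$k<J$ or the coin shows heads}
\STATE (Move) Let $w_{t+1}$ be the $\|\cdot\|_H$-projection of $w_t-\eta s_k\wt mH^{-1/2}v$ onto $\W$.
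\ELSIF{$\|\theta\wt mV\|_F\le1/2$}
\STATE (Rescale) $U\leftarrow U^{1/2}(I+\theta\wt mV)U^{1/2}$.
\ENDIF
\STATE Add $\eta s_k^2\wt m^2$ to $\mathrm{cost}$. If $\mathrm{cost}>100\sigma^2$, reset $U=I_d$ and $\mathrm{cost}=0$.
\ENDIF
\ENDFOR
\STATE {\bf return:} $\wh w=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
In both settings, Algorithm~\ref{alg} is a private $(T,b)$-method, and its whole transcript is $(\epsilon,\delta)$-DP. This does not require low noise.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:utility}
In both settings, for every $\alpha$, every $T$ and every low-noise $\rho$, Algorithm~\ref{alg} satisfies $\E F(\wh w)=\wt O(r_\alpha)$. Hence $\mathfrak R=\wt\Theta(r_\alpha)$ wherever Theorems~\ref{thm:point} and~\ref{thm:pair} give $\wt\Omega(r_\alpha)$.
\end{theorem}

\begin{remark}
Let $b=1$ and $n\epsilon\ge\sqrt d$. The two terms of $r_\alpha$ are equal at
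\[
T=\min\Big\{d^{\frac\alpha{1+\alpha}}(n\epsilon)^{\frac2{1+\alpha}},\ d^{\frac32-\alpha}\,n\epsilon\Big\},
\]
whereas Gaussian noise of constant variance needs $T\gtrsim(n\epsilon)^2$ to reach the same risk. So in pairwise learning, the exponent $2/(1+\alpha)$ in \cite{WLYZ} is the right one when $n\epsilon\le d^{3/2+\alpha}$, but it comes with a factor $d^{\alpha/(1+\alpha)}$. For larger $n$, a number of steps nearly linear in $n$ suffices for every $\alpha$ in both settings, and no term $n^{-(1+\alpha)/2}$ appears in the risk.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

We use three standard inequalities. Parts (a) and (c) follow from the variational formula for relative entropy \cite[Chapter~4]{BLM}. Part (b) is Gaussian hypercontractivity \cite[Chapter~11]{OD}.

\begin{lemma}\label{lem:tools}
Let $G$ be a standard Gaussian vector.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
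\item The mean of any law $Q$ has squared norm at most $2\KL(Q\|\N(0,I))$. This is at most $2B$ if the density of $Q$ with respect to $\N(0,I)$ is at most $e^B$.
\item If $G'$ is an $r$-correlated copy of $G$, $r\in[0,1]$ and $h\ge0$, then $\E h(G)h(G')\le(\E h(G)^{1+r})^{2/(1+r)}$.
\item If $\E_Xe^{g(X,o)}=1$ for every fixed $o$, then $\E g(X,O)\le I(X;O)$.
\end{enumerate}
\end{lemma}

The next lemma turns approximate domination into a bounded density.

\begin{lemma}\label{lem:trunc}
Let $P,\nu$ be probability measures with $P(E)\le\kappa\nu(E)+\beta$ for all $E$, and let $\beta'\in[0,1]$. There is a probability measure $\wt P$ within total variation $\beta+\beta'$ of $P$ such that $\beta'\le d\wt P/d\nu\le\kappa+1$.
\end{lemma}

\begin{proof}
Let $\psi$ be the density of the absolutely continuous part of $P$. The hypothesis gives $\int\min\{\psi,\kappa\}\,d\nu\ge1-\beta$. Take the density $(1-\beta')\min\{\psi,\kappa\}+a$, where the constant $a$ makes the total mass one. Then $\beta'\le a\le\min\{1,\beta+\beta'\}$, and the total variation distance is at most $a$.
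\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $a=\frac14\min\{1,\frac\sigma b\sqrt{d/T}\}$, and let $\rho$ be the point mass at a uniformly random $z\in\{\pm d^{-1/2}\}^d$. Put $f(w;z)=\frac a2\|w-z\|^2$ if $\|w-z\|\le2$, and $f(w;z)=a(2\|w-z\|-2)$ otherwise. In the pairwise case, ignore the second example. Gradient differences are at most $\min\{1,\|w-w'\|\}$, so $f(\cdot;z)\in\Ha$. Also $F(z)=0$.

On $\W$ the gradient is $a(w-z)$. The messages are therefore equivalent to $T$ independent draws from $\N(abz,\sigma^2I)$. Flipping one coordinate of $z$ changes their law by $2Ta^2b^2/(d\sigma^2)\le1/8$ in relative entropy, hence by at most $1/4$ in total variation. Each coordinate of $\wh w$ thus fails to have the correct sign with probability at least $3/8$. So $\E\|\wh w-z\|^2\ge3/8$ and $\E F(\wh w)\ge3a/16$.
\end{proof}

\paragraph{The hard problems.}
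Assume $d\ge\Lambda$. Fix a margin $\gamma\in(0,1]$ and a frequency $p\in(0,1]$. Let $d'=\lfloor d/2\rfloor$. Draw $M\in\R^{d\times d'}$ with i.i.d.\ $\N(0,1/d)$ entries, and independently $\mu\sim\N(0,\gamma^2I_d)$. Put
\[
\lambda=\min\{1,\gamma^2d/\Lambda\},\qquad \Sigma=MM^\top+2\lambda I.
\]
Let $\varphi(t)=\int_0^{\max\{t,0\}}\min\{s,1\}^\alpha\,ds$. For $\xi\in\R^d$ with $\|\xi\|\le10\sqrt d$ define
\[
\ell(w;\xi)=\varphi\Big(\frac\gamma{40}-\frac{\langle w,\xi\rangle}{10\sqrt d}\Big).
\]
Put $\ell(\cdot;\xi)=0$ for all other $\xi\in\R^d\cup\{\bot\}$. These functions lie in $\Ha$. A random \emph{item} $\xi$ equals $\bot$ with probability $1-p$. Otherwise it is \emph{active} and has law $\N(\mu,\Sigma)$.

In pointwise learning an example is an item and $f=\ell$. In pairwise learning an example is $z=(\iota,\xi(1),\dots,\xi(8n^2))$, with a uniform label $\iota\in[8n^2]$ and independent items, and
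\[
f(w;z,z')=\ell(w;\xi(\iota')).
\]
The $n$ labels are distinct with probability at least $15/16$. In that case the $N=n(n-1)$ sample losses use distinct items, which are independent given $(M,\mu)$. This supply of independent losses is the reason the pairwise bound covers every $T$.

We call this way of generating $S$ the \emph{Gaussian experiment}. It is not exactly low-noise, which the next lemma corrects.

\begin{lemma}\label{lem:reduction}
Let $\wh w\in\W$ be the output of an algorithm that is within total variation $10^{-4}$ of $\A$ on every dataset. Suppose that in the Gaussian experiment
\begin{equation}\label{eq:goal}
\E[\langle\wh w,\mu\rangle\mid\G]\le\gamma\sqrt d/16
\end{equation}
for an event $\G$ that is independent of $(M,\mu)$ and has probability at least $1/2$. Then $\E F(\A(S))\ge cp\gamma^{1+\alpha}$ for some low-noise $\rho$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $\ker M^\top$. By Gaussian concentration, the event
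\[
\mathcal E=\{\|M\|_{\rm op}\le3,\ \|\mu\|\le2\sqrt d,\ \|\Pi\mu\|\ge\gamma\sqrt d/2\}
\]
has probability at least $1-Ce^{-cd}$. On $\mathcal E$ put $w^*=\Pi\mu/\|\Pi\mu\|$. An active item has $\langle w^*,\xi\rangle\sim\N(\|\Pi\mu\|,2\lambda)$. Call it bad if $\langle w^*,\xi\rangle<\gamma\sqrt d/4$ or $\|\xi\|>10\sqrt d$. This has probability at most $e^{-\gamma^2d/(64\lambda)}+e^{-d/2}\le2e^{-\Lambda/64}$. Replacing bad items by $\bot$ gives a distribution $\rho_{M,\mu}$ with $F(w^*)=0$.

If $\langle w,\mu\rangle\le\gamma\sqrt d/8$, then an active item has $\langle w,\xi\rangle\le\gamma\sqrt d/8$ with probability at least $1/2$. Under $\rho_{M,\mu}$ this gives $F(w)\ge\frac p4\varphi(\gamma/80)\ge cp\gamma^{1+\alpha}$.

Let $X=\langle\wh w,\mu\rangle/(\gamma\sqrt d)$. Given $\G$ we have $\E X\le1/16$ and $\E X^2\le1$, so
\[
\tfrac1{16}\le\E(\tfrac18-X)\le\tfrac98\,\Pb(X\le\tfrac18)^{1/2}.
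\]
Unconditionally, $\Pb(X\le1/8)\ge1/648$. Now restrict to $\mathcal E$, replace the bad items among the at most $8n^3$ items in $S$, and replace $\wh w$ by $\A(S)$. These changes cost at most $10^{-3}$ in probability. Averaging over $(M,\mu)\in\mathcal E$ proves the lemma.
\end{proof}

For an active item $\xi_i$ put $\zeta_i=\Sigma^{-1}(\xi_i-\mu)$. Gaussian integration by parts in $\mu$ gives
\begin{equation}\label{eq:stein}
\E\langle\wh w,\mu\rangle=\gamma^2\,\E\sum_{i\text{ active}}\langle\wh w,\zeta_i\rangle.
\end{equation}
This also holds conditionally on the labels, the sampled indices and the set of active items.

\begin{lemma}[The privacy term]\label{lem:finger}
In both settings, $\mathfrak R\ge c\min\{1,\sqrt d/(n\epsilon)\}$.
\end{lemma}

\begin{proof}
Take $\gamma=1$, so $\lambda=1$, and take $p=\min\{1,\sqrt d/(64n\epsilon)\}$. In this proof a pairwise example is a single item and $f(w;\xi,\xi')=\ell(w;\xi)$. Lemma~\ref{lem:reduction} applies unchanged.

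Condition on item $i$ being active, and let $\wh w'$ be the output when it is replaced by $\bot$. Put $X=\langle\wh w,\zeta_i\rangle$ and $X'=\langle\wh w',\zeta_i\rangle$. Given $(M,\mu)$, the vector $\zeta_i\sim\N(0,\Sigma^{-1})$ is independent of $\wh w'$. Hence $\E X'_+=\E X'_-\le1/2$. Apply privacy for each fixed dataset and then average. This gives
\[
\E X_+\le e^\epsilon\E X'_++\delta\sqrt d,\qquad \E X_-\ge e^{-\epsilon}\E X'_--\delta\sqrt d.
\]
By \eqref{eq:stein}, $\E\langle\wh w,\mu\rangle\le pn(2\epsilon+2\delta\sqrt d)\le\sqrt d/16$.
\end{proof}

The remaining lower bounds use only condition (ii). To cover (ii$'$) for $b=1$, let $\nu$ be the law of $R_t$ on the zero loss. Compare a dataset whose items are all $\bot$ with one in which all items of the first example equal $\xi$. The latter yields the loss $\ell(\cdot;\xi)$ with probability $1/n$. So (ii$'$) gives $R_t(E\mid\xi)\le3n\,\nu(E)+n\delta$. Lemma~\ref{lem:trunc} with $\beta'=e^{-\Lambda/2}$ yields a randomizer whose likelihood ratios are at most $e^\Lambda$, and which therefore satisfies (ii). Over all steps the output changes by at most $2\cdot10^{-5}$ in total variation, which Lemma~\ref{lem:reduction} permits.

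When $bT\le\Lambda N$, let $\G_0$ be the event that the labels are distinct and that no sample loss is drawn more than $6\Lambda$ times in total. A Chernoff bound gives $\Pb(\G_0)\ge15/16-N2^{-6\Lambda}\ge7/8$. Call two items \emph{adjacent} if some step draws both. On $\G_0$ every item is adjacent to at most $6\Lambda b$ others.

\begin{lemma}[Large margins]\label{lem:large}
Let $\sqrt{\Lambda/d}\le\gamma\le1$ and $x=d/(\gamma^2T)$. Suppose that $bT\le\Lambda N$, or that $b=1$ in pointwise learning. Then
\[
\mathfrak R\ge c\gamma^{1+\alpha}\min\Big\{1,\frac{\min\{x,\sqrt x\}}{b\Lambda^4}\Big\}.
\]
\end{lemma}

\begin{proof}
Here $\lambda=1$. Take $p=\min\{1,\min\{x,\sqrt x\}/(b\Lambda^4)\}$. Condition on the labels and the sampled indices, which we assume lie in $\G_0$ in the first case. For now also condition on $(M,\mu)$ and the active set. Let $\xi_{-i}$ denote all items except $\xi_i$, and put $u_i=\E[\zeta_i\mid O,\xi_{-i}]$. If step $t$ draws item $i$ exactly $a_{ti}$ times, then Lemma~\ref{lem:tools}(a), the chain rule and Lemma~\ref{lem:dp}(b) give
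\[
\E\|u_i\|^2\le2I(\xi_i;O\mid\xi_{-i})\le2\Lambda\sum_ta_{ti}^2.
\]

Suppose $i\ne j$ are not adjacent, and condition on all other items. The likelihood is a function of $\xi_i$ times a function of $\xi_j$, so the two items stay independent under the posterior. Thus $u_i$ and $u_j$ are the final values of two martingales in the filtration of the messages. They start at zero and move at disjoint sets of steps, so $\E\langle u_i,u_j\rangle=0$. It follows that
\[
\E\Big\|\sum_iu_i\Big\|^2\le\sum_{i\text{ active}}(1+\deg i)\,2\Lambda\sum_ta_{ti}^2,
\]
where $\deg i$ counts active neighbors.

Now average over the active set. On $\G_0$ we have $\sum_{t,i}a_{ti}^2\le6\Lambda bT$, so the average is at most $72\Lambda^3T\,pb(1+pb)$. If $b=1$, there are no adjacencies and $a_{ti}\le1$, so the same bound holds without $\G_0$. Finally $pb(1+pb)\le2x/\Lambda^4$, and $\zeta_i$ may be replaced by $u_i$ in \eqref{eq:stein}. Hence $\E\langle\wh w,\mu\rangle\le12\gamma\sqrt{d/\Lambda}$, which implies \eqref{eq:goal}.
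\end{proof}

\paragraph{Small margins.}
The last branch of $\Psi_\alpha$ needs $\gamma$ close to $1/d$. Then $\lambda$ is close to $1/d$, and one message can carry Fisher information of order $1/\lambda$ about $\mu$ along $\ker M^\top$. We show that this can happen in only a few directions. The idea is to give the observer slightly fewer than $d$ extra Gaussian vectors. They suffice to estimate the score of every message. If these scores were large in many directions, the observer would know much of $\ker M^\top$, and we show that it has too little information about $M$ for that.

Let $B=\Lambda^8$, and assume from now on that
\begin{equation}\label{eq:thin}
\lambda=\gamma^2d/\Lambda\in[2B^5/d,\,1].
\end{equation}
Put $K=\lfloor d/B^3\rfloor$, so that $K\ge\lambda K\ge B^2$. A \emph{block} is an element of $(\R^d)^\Lambda$. Let
\[
\Sigma_0=MM^\top+\lambda I,\qquad P=\N(\mu,\Sigma)^{\otimes\Lambda},\qquad P_0=\N(\mu,\Sigma_0)^{\otimes\Lambda},\qquad \boldsymbol\mu=(\mu,\dots,\mu).
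\]
Given $M$, draw blocks $Z_1,\dots,Z_K$ from $\N(0,\Sigma_0)^{\otimes\Lambda}$, independently of each other and of everything else. The side information is
\[
Z=(\boldsymbol\mu+Z_1/\sqrt K,\ Z_2,\dots,Z_K).
\]
Let $Q$ be the law of $\boldsymbol\mu+(Z_1\pm Z_2\pm\dots\pm Z_K)/\sqrt K$ under uniform signs. It is a function of $Z$, and its mean given $(M,\mu)$ is $P_0$.

Call a positive function $L$ on blocks \emph{flat} if $\sup L\le e^B\inf L$. Write $\bar L(x)=\E L(x+\sqrt\lambda G)$ for a standard Gaussian block $G$. Let $\mathsf D\bar L\in\R^d$ be the sum of the gradients of $\bar L$ in its $\Lambda$ arguments. Writing $PL$ for $\int L\,dP$, we have $PL=P_0\bar L$. Define a score and its estimate by
\[
u(L)=\nabla_\mu\log PL=\frac{P_0\mathsf D\bar L}{P_0\bar L},\qquad \wh u(L)=\frac{Q\,\mathsf D\bar L}{Q\bar L}.
\]
The estimate depends only on $L$ and $Z$.

\begin{lemma}\label{lem:side}
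Fix $(M,\mu)$ and a flat $L$. Then $u(L)^\top\Sigma u(L)\le2B^2$ and $\|\wh u(L)\|^2\le2B^2/\lambda$. Moreover,
\[
\E_Z\|\wh u(L)-u(L)\|^2\le CB^2,\qquad \E_Z\log\frac{PL}{Q\bar L}\le\frac{CB^3}K.
\]
\end{lemma}

\begin{proof}
The vector $\Sigma^{1/2}u(L)$ is the sum of the $\Lambda$ whitened mean vectors under the law proportional to $L\,dP$. By Lemma~\ref{lem:tools}(a), its squared norm is at most $2\Lambda B\le2B^2$. The same argument for $\N(x,\lambda I)$ gives $\|\mathsf D\bar L\|^2\le(2B^2/\lambda)\bar L^2$ pointwise, which bounds $\wh u(L)$.

Let $h=\bar L/P_0\bar L$, so that $e^{-B}\le h\le e^B$ and $P_0h=1$. We claim that every vector-valued $\phi$ with $\|\phi\|\le h$ satisfies
\begin{equation}\label{eq:var}
\E_Z\|Q\phi-P_0\phi\|^2\le CB^2/K.
\end{equation}
Two independent sign vectors produce two $\varrho$-correlated samples of $P_0$, where $K\varrho$ is one plus a sum of $K-1$ uniform signs. Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $\phi$ under $P_0$. The left side of \eqref{eq:var} equals $\sum_{j\ge1}W_j\E\varrho^j$. For $r\in[0,1]$ and $r$-correlated samples $X,X'$ of $P_0$, Lemma~\ref{lem:tools}(b) gives
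\[
\sum_jr^jW_j=\E\langle\phi(X),\phi(X')\rangle\le\E h(X)h(X')\le e^{2Br}.
\]
The choice $r=1/B$ gives $W_1\le e^2B$. The choice $r=\max\{|\varrho|,1/B\}$ gives
\[
\sum_{j\ge2}|\varrho|^jW_j\le(\varrho/r)^2e^{2Br}\le B^2\varrho^2e^{2+2B|\varrho|}.
\]
Now $\E\varrho=1/K$, the variable $\sqrt K\varrho$ is sub-Gaussian with an absolute constant, and $B\le\sqrt K$. This proves \eqref{eq:var}.

Next write
\[
\wh u(L)-u(L)=\frac{(Q-P_0)\mathsf D\bar L}{P_0\bar L}+\wh u(L)(1-Qh).
\]
By \eqref{eq:var}, each term has second moment at most $CB^4/(\lambda K)\le CB^2$. Finally, $-\log y\le1-y+4B(y-1)^2$ for all $y\ge e^{-B}$, as one checks separately for $y\ge1/2$ and $y<1/2$. Apply this to $y=Qh$, whose mean is one, and use \eqref{eq:var}.
\end{proof}

\begin{proposition}\label{prop:thin}
Assume \eqref{eq:thin}. Given $(M,\mu)$, let $X_1,X_2,\dots$ be independent blocks with law $P$. Let $o_1,\dots,o_T$ be generated in order, with reference laws $\nu_t$ determined by the earlier messages. Suppose that:
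\begin{itemize}[itemsep=0pt]
\item at most $T_0=d/(\gamma^2B^3)$ steps read a block $X_{j(t)}$, according to a fixed schedule;
\item at such a step, $o_t$ has density $\psi_t(X_{j(t)})$ with respect to $\nu_t$, where the function $\psi_t$ is determined by $o_1,\dots,o_t$, and at the other steps $o_t\sim\nu_t$;
\item every product $L_{j,t}=\prod_{s\le t,\,j(s)=j}\psi_s$ is flat.
\end{itemize}
Then $\E\|\E[\mu\mid O]\|^2\le C\gamma^2d/B$.
\end{proposition}

\begin{proof}
Given $(M,\mu)$, the variables $Z$ and $O$ are independent. So Lemma~\ref{lem:side} applies to each $L_{j,t}$ conditionally on $(M,\mu,O)$.

\emph{Step 1: $(Z,O)$ carries little information about $M$.}
Multiply the first block of $Z$ by $\sqrt K$, and note that $K\gamma^2\le1$. Each of the $K\Lambda$ vectors in $Z$ then has covariance at most $3I$. Given $(M,\mu)$ they are independent Gaussians with covariance at least $\lambda I$. Comparing entropies gives
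\[
I(M,\mu;Z)\le\tfrac12K\Lambda d\log(3/\lambda)\le d^2/B.
\]
With respect to the reference laws, the density of $O$ given $(M,\mu)$ is $\prod_jPL_{j,T}$. The product $\prod_jQ\bar L_{j,T}$ is the density that $O$ would have if the blocks were drawn from $Q*\N(0,\lambda I)$. It does not involve $(M,\mu)$ except through $Z$. Therefore
\[
I(M,\mu;O\mid Z)\le\E\sum_j\log\frac{PL_{j,T}}{Q\bar L_{j,T}}\le\frac{CT_0B^3}K=\frac{Cd^2}{\Lambda\lambda K}\le\frac{Cd^2}B.
\]
Hence $I(M;Z,O)\le Cd^2/B$.

\emph{Step 2: the estimated scores are large in few directions.}
If step $t$ reads block $j$, put
\[
v_t=u(L_{j,t})-u(L_{j,t-1}),\qquad \wh v_t=\wh u(L_{j,t})-\wh u(L_{j,t-1}).
\]
Put $v_t=\wh v_t=0$ at the other steps. Lemma~\ref{lem:side} and $\E\|M\|_{\rm op}^2\le C$ give
\begin{equation}\label{eq:incr}
\E\|\wh v_t-v_t\|^2\le CB^2,\qquad \E\|M^\top\wh v_t\|^2\le CB^2,\qquad \gamma^2\|\wh v_t\|^2\le8B^2\Lambda/d\le1.
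\end{equation}
Let $A_t=I+\gamma^2\sum_{s\le t}\wh v_s\wh v_s^\top$, which is a function of $(Z,o_1,\dots,o_t)$. For a fixed $A\succeq I$, a Gaussian integral gives
\[
\E_M\exp\Big(\frac{d'}2\log\det A-\frac d2\tr\big(M^\top(A-I)M\big)\Big)=1.
\]
By Lemma~\ref{lem:tools}(c), Step 1 and \eqref{eq:incr},
\begin{equation}\label{eq:logdet}
\E\log\det A_T\le\frac2{d'}I(M;Z,O)+\frac d{d'}\gamma^2\sum_t\E\|M^\top\wh v_t\|^2\le\frac{Cd}B.
\end{equation}

\emph{Step 3: a weighted van Trees inequality.}
Let $Y_t$ be the gradient in $\mu$ of the log-density of $(\mu,Z,o_1,\dots,o_t)$ given $M$. Then $Y_t=Y_0+\sum_{s\le t}v_s$. As a conditional score, $v_t$ has mean zero given $(M,\mu,Z,o_1,\dots,o_{t-1})$. The prior and the first block of $Z$ contribute
\[
\gamma^2\E\|Y_0\|^2\le d+\gamma^2\Lambda Kd/\lambda=d+\Lambda^2K\le d+d/B.
\]
Since $A_t^{-1}\preceq A_{t-1}^{-1}\preceq I$, we obtain
\begin{align*}
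\gamma^2\E\|Y_T\|^2_{A_T^{-1}}
&\le\gamma^2\E\|Y_0\|^2+\gamma^2\sum_t\E\|v_t\|^2_{A_{t-1}^{-1}}\\
&\le d+\frac dB+2\gamma^2\sum_t\E\|\wh v_t\|^2_{A_{t-1}^{-1}}+2\gamma^2\sum_t\E\|\wh v_t-v_t\|^2
\ \le\ d+\frac{Cd}B.
\end{align*}
For the last inequality, the numbers $x_t=\gamma^2\|\wh v_t\|^2_{A_{t-1}^{-1}}$ lie in $[0,1]$. So $\sum_tx_t\le2\sum_t\log(1+x_t)=2\log\det A_T$, and \eqref{eq:incr} and \eqref{eq:logdet} apply.

Let $\wh\mu=\E[\mu\mid Z,O]$. Both $\wh\mu$ and $A_T$ are functions of $(Z,O)$. Integrating by parts in $\mu$ with $(M,Z,O)$ fixed gives
\[
\E\langle Y_T,A_T^{-1}(\wh\mu-\mu)\rangle=\E\tr A_T^{-1}\ge d-\E\log\det A_T\ge d-Cd/B.
\]
By Cauchy--Schwarz and $A_T^{-1}\preceq I$, we get $\E\|\wh\mu-\mu\|^2\ge\gamma^2d(1-C/B)$. Therefore
\[
\E\|\E[\mu\mid O]\|^2\le\E\|\wh\mu\|^2=\gamma^2d-\E\|\wh\mu-\mu\|^2\le C\gamma^2d/B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:point} and~\ref{thm:pair}]
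By Lemma~\ref{lem:finger}, only the term $\min\{1,\Psi_\alpha(T)/b\}$ remains. In pairwise learning with $bT>\Lambda N$, this term is at most $\sqrt{d/(bT)}\le\sqrt d/n$, so Lemma~\ref{lem:finger} already covers it.

In all other cases Lemma~\ref{lem:large} applies. For $T\le d$, the choice $\gamma=1$ proves the claim. For $T\ge d$, the choice $\gamma_1=\max\{\sqrt{d/T},\sqrt{\Lambda/d}\}$ gives
\begin{equation}\label{eq:gamma}
\mathfrak R=\wt\Omega\Big(\frac d{bT}\,\gamma_1^{\alpha-1}\Big).
\end{equation}
This proves Theorem~\ref{thm:point}(b).

It remains to treat $T\ge d$ and $bT\le\Lambda N$. It suffices to prove \eqref{eq:gamma} with $\gamma_1$ replaced by
\[
\gamma=\max\big\{\sqrt{d/T},\ \sqrt{2\Lambda B^5}/d\big\}.
\]
If $\gamma^2\ge\Lambda/d$, then $\gamma_1\le\gamma$ and there is nothing to prove. Otherwise \eqref{eq:thin} holds. Take
\[
p=\frac d{8B^3\gamma^2bT}\le\frac1{8B^3b}.
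\]

Let $\G$ be the event that $\G_0$ holds, that at most $T_0=8pbT$ draws are active, and that every connected set of active items has fewer than $\Lambda$ members. In a graph of maximum degree $\Delta$, a vertex lies in at most $(e\Delta)^\Lambda$ connected sets of size $\Lambda$ \cite[Lemma~2.1]{BCKL}. On $\G_0$, the last requirement therefore fails with probability at most $N(6e\Lambda bp)^\Lambda\le Ne^{-\Lambda}$. Together with Markov's inequality, this gives $\Pb(\G)\ge1/2$.

Condition on labels, sampled indices and an active set that lie in $\G$. Make each connected component of active items a block, padding it with unused independent vectors. Every step reads at most one block, and each block is involved in at most $6\Lambda^2$ draws.

Let $\nu_t$ be the law of $R_t$ on a batch of zero losses. On a batch with at most $6\Lambda^2$ nonzero losses, Lemma~\ref{lem:dp}(b) gives $D_2(R_t\|\nu_t)\le72\Lambda^5$. By Cauchy--Schwarz,
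\[
R_t(E)\le\big(e^{72\Lambda^5}\nu_t(E)\big)^{1/2}\le e^{73\Lambda^5}\nu_t(E)+e^{-\Lambda}.
\]
Apply Lemma~\ref{lem:trunc} with $\beta'=e^{-\Lambda}$ on all such batches. This leaves $\nu_t$ unchanged and changes the output by at most $2Te^{-\Lambda}$ in total variation. Each new density varies by a factor of at most $e^{75\Lambda^5}$. The products for one block thus vary by a factor of at most $e^{450\Lambda^7}\le e^B$, so they are flat.

Proposition~\ref{prop:thin} now gives $\E[\langle\wh w,\mu\rangle\mid\G]\le\gamma\sqrt{Cd/B}$, which implies \eqref{eq:goal}. By Lemma~\ref{lem:reduction}, $\mathfrak R\ge cp\gamma^{1+\alpha}=\wt\Omega\big(\frac d{bT}\gamma^{\alpha-1}\big)$.
\end{proof}

\subsection{Proofs for the Matching Algorithm}

Note that $1/T\le q_k\le1/2$ for every $k$.

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The state $(w_t,U,\mathrm{cost})$ is a function of the earlier messages, and $U$ stays positive definite. Fix the past and $k$, and write $q=q_k$. Changing one draw moves the noiseless triple by at most $3$ in Euclidean norm. Any change of the batch alters the probabilities of speaking and of silence by a factor of at most $1/q$. Batches that differ in one loss therefore give $D_a\le\log(1/q)+9a/(2\sigma^2)\le a\Lambda$. This proves (ii).

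Now let $S,S'$ differ in the first example. Call a draw \emph{exposed} if it is kept and involves that example. The expected number of exposed draws, and hence the probability $\kappa$ that there is one, is at most
\[
\frac{2b\pi_k}n\le\frac\epsilon{12\Lambda}\sqrt{\frac qT}.
\]
The two laws of the message are $(1-\kappa)P_0+\kappa P_1$ and $(1-\kappa)P_0+\kappa P_1'$, where $P_0$ now denotes the law given that no draw is exposed.

Given that some draw is exposed, more than $\Lambda$ are exposed with probability at most $e^{-\Lambda}$. Redrawing the exposed ones, conditioned on not being exposed, produces a batch whose message has law $P_0$. Lemma~\ref{lem:dp}(a), with sensitivity $3\Lambda$, $\epsilon'=\log2$ and $\delta'=e^{-\Lambda}$, applies to the released triple. The speaking probabilities differ by a factor of at most $1/(2q)$. So
\[
P_1(E)\le P_0(E)/q+2e^{-\Lambda},
\]
and likewise for $P_1'$. By Lemma~\ref{lem:trunc} we may assume $P_1,P_1'\le(2/q)P_0$, at a cost of $2e^{-\Lambda}$ per step in total variation.

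After this change, write the likelihood ratio of one message as $1+X$. Under the law for $S'$,
\[
\E X=0,\qquad |X|\le4\kappa/q,\qquad \E X^2\le(4\kappa/q)\,\E|X|\le8\kappa^2/q.
\]
Let $a=1+\Lambda/\epsilon\le2\Lambda/\epsilon$. Then $a|X|\le1$, so
\[
\E(1+X)^a\le\E e^{aX}\le1+8a^2\kappa^2/q\le1+1/T.
\]
The likelihood ratio of the whole transcript thus has $a$-th moment at most $e$ under $S'$. By Markov's inequality, it exceeds $e^\epsilon$ with probability at most $e^{1-\Lambda}$ under $S$. Undoing the change gives $(\epsilon,\delta')$-DP with $\delta'\le e^{1-\Lambda}+8Te^{-\Lambda}\le\delta$.
\end{proof}

The utility proof rests on a weighted mistake bound. Write $k_t,m_t$ for the values of $k,m$ at step $t$.

\begin{lemma}\label{lem:mistake}
Suppose that all sample losses vanish at $w^*\in\W$. Run Algorithm~\ref{alg} with the noise conditioned on $|G_0|\le\sqrt\Lambda$ and $\|G_2\|_F\le d+\sqrt\Lambda$. Then
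\[
\E\sum_{t=1}^Ts_{k_t}^2m_t^2\le C\sigma^6d.
\]
\end{lemma}

\begin{proof}
The conditioned noises remain independent and symmetric, and their second moments do not increase. Let $\bar m=\max\{m,1\}$. Since $m\le b\le\sqrt d$,
\[
\E\wt m^2\le2\sigma^2\bar m^2,\qquad \E\|v\|^2\le2\sigma^2d,\qquad \E\|V\|_F^2\le2\sigma^2d^2.
\]
Also $|\wt m|\le2\sigma\sqrt{d\Lambda}$, $\|V\|_F\le3\sigma d\sqrt\Lambda$ and $\theta\le1/(256\sigma^4d^2\Lambda)$. So the norm test before a rescaling always passes, and one step adds at most $1$ to the cost.

\emph{One step.}
Let $D=\|w_t-w^*\|_H^2$ and $r_i=\langle g_i,w_t-w^*\rangle/\|g_i\|_{H^{-1}}$. By convexity, $\langle g_i,w_t-w^*\rangle$ is at least the value of the $i$-th loss at $w_t$. Since $H\succeq I$, the number $r_i$ lies between the depth of that loss and $\sqrt D$. Consider a step that speaks while $D\le64$, and write $\Delta$ for increments.

The projection does not increase $D$. Since $4\sigma^4d\eta=1$, a move satisfies
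\[
\E\Delta D\le-2\eta s_km\sum_ir_i+\eta s_k^2\bar m^2.
\]
A rescaling has $\E\Delta U=\theta m\sum_ig_ig_i^\top/\|g_i\|_{U^{-1}}^2$. As $U\preceq H$, it satisfies
\[
\E\Delta D\le\theta m\sum_ir_i^2\le2\eta s_Jm\sum_ir_i.
\]
For $k<J$ we have $r_i\ge s_k$. For $k=J$ we average over the coin. This gives
\begin{equation}\label{eq:drift}
\E\Delta D\le
\begin{cases}
-\eta s_k^2m^2,& m\ge1,\ k<J,\\
\eta s_J^2m^2,& m\ge1,\ k=J,\\
\eta s_k^2,& m=0.
\end{cases}
\end{equation}

We control the second case by a volume argument. For symmetric $X$ with $\|X\|_F\le1/2$ we have $\log\det(I+X)\ge\tr X-\|X\|_F^2$. At level $J$, again averaging over the coin,
\begin{equation}\label{eq:volume}
\E\Delta\log\det U\ge\tfrac12\big(\theta m^2-4\sigma^4d^2\theta^2\bar m^2\big)\ge\tfrac\theta4\big(m^2-\mathbf 1\{m=0\}\big).
\end{equation}
Each loss that has a level has depth at least $1/n$. So $\|g_i\|/n\le\langle g_i,w_t-w^*\rangle\le8\|g_i\|_{U^{-1}}$, and therefore
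\begin{equation}\label{eq:trace}
\E\Delta\tr U\le64\theta m^2n^2\le n^2.
\end{equation}

\emph{One epoch.}
An epoch starts at $t=1$ or after a reset, so initially $U=I$ and $D\le8$. Condition on the past. Stop the epoch as soon as $D>64$, the cost exceeds $100\sigma^2$, or time runs out, and evaluate all quantities before any reset. Let $a_1,a_2,a_3$ be the expected sums of $\eta s_k^2\bar m^2$, up to the stop, over the speaking steps in the three cases of \eqref{eq:drift}.

The choice of $q_k$ gives $a_3\le T\max_kq_k\eta s_k^2\le1$. By \eqref{eq:trace} and concavity, at the stop we have $\E\log\det U\le d\log(1+n^2T)\le d\Lambda$. Then \eqref{eq:volume} gives
\[
a_2\le a_3+4d\Lambda\eta s_J^2/\theta=a_3+16d\Lambda s_J\le2.
\]
By \eqref{eq:drift}, at the stop $\E D+a_1\le8+a_2+a_3\le11$. The expected cost at the stop is therefore at most $2\sigma^2(a_1+a_2+a_3)\le28\sigma^2$. The epoch can end in a reset only if it was stopped for one of the first two reasons. By Markov's inequality, this has probability at most $11/64+28/100<1/2$.

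\emph{All epochs.}
The expected number of epochs is at most two, and each has total cost at most $101\sigma^2$. Given $k_t$ and $m_t$, the expected cost of step $t$ is at least $\frac12\eta s_{k_t}^2m_t^2$. Hence $\E\sum_ts_{k_t}^2m_t^2\le404\sigma^2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Almost surely every sample loss vanishes at $w^*$. On $\W$, its value and its depth are then at most $2$. Fix such an $S$. The conditioning in Lemma~\ref{lem:mistake} changes the output by at most $3Te^{-\Lambda/2}\le1/n$ in total variation. We may therefore impose it at an additive cost of $2/n$ in empirical risk.

Let $h\in\Ha$ have depth $s$ and subgradient $g$ at $w$. H\"older smoothness gives
\[
0\le h(w-2sg/\|g\|)\le-h(w)+(2s)^{1+\alpha}/(1+\alpha).
\]
So $h(w)\le2s^{1+\alpha}$, which is the self-bounding property also used in \cite{SST,WLYZ}. A loss of level $k$ has $s\le2s_k$, and a loss with $g=0$ has value zero. Let $\phi_k$ be the expected fraction of sample losses that have level $k$ at $w_t$, averaged over $t$. By convexity,
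\begin{equation}\label{eq:levels}
\E F_S(\wh w)\le\frac2n+8\sum_{k=0}^J\phi_ks_k^{1+\alpha}.
\end{equation}

Put $\omega=\sqrt{d/T}$ and $x_k=b\pi_k\phi_k$. The number $x_k$ is the mean of $m_t$ given $k_t=k$, averaged over $t$. A nonnegative integer variable satisfies $\E m^2\ge\max\{\E m,(\E m)^2\}$. Lemma~\ref{lem:mistake} thus gives $s_k^2\max\{x_k,x_k^2\}\le\Gamma\omega^2$, where $\Gamma=C\sigma^6(J+1)\ge1$. Hence
\[
x_ks_k\le\Gamma\omega\min\{1,\omega/s_k\}.
\]
If $\pi_k<1$, then $\sqrt{q_k}\ge\frac12\min\{1,\omega/s_k\}$ yields
\[
\phi_ks_k^{1+\alpha}\le\frac{x_ks_k}{b\pi_k}=\frac{24\Lambda\sqrt T\,x_ks_k}{n\epsilon\sqrt{q_k}}\le48\Lambda\Gamma\frac{\sqrt d}{n\epsilon}.
\]
If $\pi_k=1$, then $1/(32d\Lambda)\le s_k\le1$ yields
\[
\phi_ks_k^{1+\alpha}\le\frac\Gamma b\min\{\omega s_k^\alpha,\ \omega^2s_k^{\alpha-1}\}
\le\frac\Gamma b\min\{\omega,\ \omega^{1+\alpha},\ \omega^2(32d\Lambda)^{1-\alpha}\}\le\frac{32\Lambda\Gamma}b\Psi_\alpha(T).
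\]
With \eqref{eq:levels} and $F_S\le2$, this proves $\E F_S(\wh w)=\wt O(r_\alpha)$.

Finally, $\E F(\wh w)$ is the expected value of one sample loss at the output computed after its one or two examples have been replaced by fresh copies. That loss lies in $[0,2]$. Applying Theorem~\ref{thm:privacy} at most twice gives
\[
\E F(\wh w)\le e^{2\epsilon}\,\E F_S(\wh w)+8\delta=\wt O(r_\alpha).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithmic factors, the low-noise risk of methods that privatize each sampled minibatch separately. For $T\le d$ the optimal rate is $\frac1b\sqrt{d/T}$ at every smoothness level. Between $d$ and $d^3$ steps, the H\"older exponent sets the rate. After $d^3$ steps the rate is $d^{2-\alpha}/(bT)$, until it reaches the privacy floor $\sqrt d/(n\epsilon)$. Gaussian gradient perturbation never improves on the first of these rates.

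Three questions remain. First, for pointwise learning with many passes our lower bound is tight only in the cases of Theorem~\ref{thm:point}(b). For $b=1$, $\alpha<1$ and large $T$, the coefficient of $1/T$ is only known to lie between $d^{(3-\alpha)/2}$ and $d^{2-\alpha}$. Second, we did not treat batches larger than $\sqrt d$. Third, our logarithmic factors are large, and reducing them would be a necessary step toward a practical version of Algorithm~\ref{alg}.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem{ACMT} J.~Acharya, C.~Canonne, P.~Mayekar and H.~Tyagi. Information-constrained optimization: can adaptive processing of gradients help? \emph{NeurIPS}, 2021.
\bibitem{ACCD} H.~Asi, K.~Chadha, G.~Cheng and J.~Duchi. Private optimization in the interpolation regime: faster rates and hardness results. \emph{ICML}, 2022.
\bibitem{AFKT} H.~Asi, V.~Feldman, T.~Koren and K.~Talwar. Near-optimal algorithms for private online optimization in the realizable regime. \emph{ICML}, 2023.
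\bibitem{BBGN} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{BHO} L.~Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{BFGT} R.~Bassily, V.~Feldman, C.~Guzm\'an and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.
\bibitem{BST} R.~Bassily, A.~Smith and A.~Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. \emph{FOCS}, 2014.
\bibitem{BCKL} C.~Borgs, J.~Chayes, J.~Kahn and L.~Lov\'asz. Left and right convergence of graphs with bounded degree. \emph{Random Structures \& Algorithms}, 2013.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BS} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
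\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{DR19} J.~Duchi and R.~Rogers. Lower bounds for locally private estimation via communication complexity. \emph{COLT}, 2019.
\bibitem{DV} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{STOC}, 2004.
\bibitem{DFH} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.
\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
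\bibitem{FKT} V.~Feldman, T.~Koren and K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}, 2020.
\bibitem{GLSUZ} R.~Gaucher, E.~Linder, A.~Smith, J.~Ullman and L.~Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
\bibitem{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{HAK} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{Kairouz} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta and Z.~Xu. Practical and private (deep) learning without sampling or shuffling. \emph{ICML}, 2021.
\bibitem{KR} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
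\bibitem{MN} M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Sakaue} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{WLYZ} P.~Wang, Y.~Lei, Y.~Ying and D.-X.~Zhou. Differentially private stochastic gradient descent with low-noise. arXiv preprint, September 2022.
\end{thebibliography}

\end{document}
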